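# The Exact Log-log Slope of Step-size-based Resampling in Noisy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider evolution strategies that evaluate each individual $\lceil Yn^\zeta\sigma_n^{-\eta}\rceil$ times, where $n$ is the iteration number and $\sigma_n$ the step-size. This family contains the adaptive rule and the polynomial rule of Astete-Morales, Liu and Teytaud, as well as their combinations. The objective is $\|x\|^p$ plus standard Gaussian noise, with $p\ge1$, in dimension at least 2. The strategy is the $(\mu/\mu,\lambda)$-ES with a fixed population and isotropic Gaussian mutations, possibly with log-normal scaling. For all $\eta,\zeta\ge0$, not both zero, we prove that the best uniform log-log slope over all step-size rules is $-1/\kappa$, where
$$\kappa=\max\Big\{\eta,\ 2p+\frac{2(2p-\eta)}{\eta+2\zeta}\Big\}.$$
More precisely: (i) almost surely no step-size rule does better, even if it knows the optimum; (ii) one comparison-based rule, which knows none of the parameters, attains this slope almost surely, with no assumption on noise-free convergence. Within this family, the slope $-1/(2p)$ is therefore attainable if and only if $\eta=2p$. For $\sigma_n^{-2}$ resamplings the best slope is $-1/(4p-2)$.

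## 1 Introduction

We begin with the noise model and the resampling rules. We then define uniform rates, review what is known about them, and describe our results. Throughout, $\log$ is the natural logarithm, $t^\pm=\max(\pm t,0)$, and $\mathcal N$ is a standard real Gaussian variable.

**Noisy optimization.** An evaluation at $x\in\mathbb R^d$ returns
$$f(x)=\|x\|^p+\mathcal N, \tag{1}$$
with independent noise at each call. We assume $d\ge2$ and $p\ge1$. Placing the optimum at $0$ is only a choice of coordinates.

**Resampling rules.** An evolution strategy (ES) can reduce the noise by averaging $r_n$ evaluations of each individual at iteration $n$. Besides an exponential rule, Astete-Morales, Liu and Teytaud [1] discuss three possibilities.

- *Adaptive rules*, $r_n=\lceil Y\sigma_n^{-\eta}\rceil$. They prove log-log convergence for sufficiently large $Y$ and $\eta$, assuming log-linear convergence without noise. Their experiments use $\eta=2$ and show a strong dependence on $p$.
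- *Polynomial rules*, $r_n=\lceil Yn^\zeta\rceil$. They study these experimentally and conjecture the slope $-1/(2p)$.
- *Combinations of adaptive and non-adaptive rules*, which they leave as further work.

We treat all three through the family
$$r_n=\lceil Yn^\zeta\sigma_n^{-\eta}\rceil,\qquad Y>0,\quad \eta,\zeta\ge0,\quad\eta+\zeta>0. \tag{2}$$
Sample sizes tied to the step-size are also standard in stochastic direct search and trust-region methods. The usual exponent there is $\eta=4$. For noise with all moments finite, it is lowered to any $\eta>2$ in [2], on a much wider class of objectives than ours.

**Uniform rates in log-log scale.** Let $z_m$ be the point at which the $m$-th evaluation is made, repetitions included. As in [1], we ask that all evaluated points be good. The *uniform slope* is
$$S=\limsup_{m\to\infty}\frac{\log\|z_m\|}{\log m}.$$
A more negative slope means faster convergence.

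Under a locality assumption, slopes are limited to $-1/p$ [3], and a dedicated estimation of distribution algorithm reaches $-1/(2p)$ [4]. The closest lower bound to ours is that of [5]. It shows that, for $p=2$, evolution strategies without large mutations cannot beat the slope $-1/2$ for the simple regret, which corresponds to $-1/4$ for the distance. In [6] it is conjectured that some resampling rule reaches this value.

These lower bounds do not depend on the resampling rule, so they do not say what a particular rule costs. The convergence proof in [1] uses enough resamplings to make every ranking correct, so it does not cover small exponents $\eta$.

**Algorithms considered in this paper.** The update step is left unspecified in [1]. We take the standard parent update, the mean of the $\mu$ best offspring, and leave the step-size rule arbitrary (Alg. 1). This includes self-adaptation, cumulative step-size adaptation and the scale-invariant step-size.

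**Overview of the paper.** Define
$$\kappa=\kappa(p,\eta,\zeta)=\begin{cases}\eta&\text{if }\eta\ge2p,\\[1mm] 2p+\dfrac{2(2p-\eta)}{\eta+2\zeta}&\text{if }\eta<2p.\end{cases} \tag{3}$$
Section 2 proves that $S\ge-1/\kappa$ for every step-size rule in Alg. 1. When $\eta\neq2p$, this is a strictly stronger limitation than $-1/(2p)$. Section 3 constructs a step-size rule with $S=-1/\kappa$. Section 4 compares the formula with the experiments of [1].

The following heuristic explains Eq. 3. Staying at distance $\rho$ from the optimum takes about $\rho^{-2p}$ resamplings. This is the residual error known from steady-state analyses such as [7]. If $\zeta=0$ and $\eta<2p$, the rule grants that many resamplings only when $\sigma\lesssim\rho^{2p/\eta}\ll\rho$. With such small steps the parent moves diffusively and needs $(\rho/\sigma)^2$ iterations to halve its distance. The total cost is $\rho^{-(2p-2+4p/\eta)}$.

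The lower bound uses a Lyapunov function in the style of Lamperti [8] and a supermartingale argument in the style of Robbins and Siegmund [9]. The construction reduces the step-size when the iterates stop travelling. That idea goes back to Kesten [10] and Pflug [11], and our test is closest to the distance-based diagnostic of [12] for stochastic gradient descent. Comparing a path with a random walk is also the principle of cumulative step-size adaptation [13].

## 2 Theoretical analysis: no step-size rule beats the slope $-1/\kappa$

Section 2.1 defines the algorithm and studies one iteration. Section 2.2 proves the lower bound.

### 2.1 Preliminary: one iteration under strong noise

Fix $\tau\ge0$ and let $Z=\exp(\tau\mathcal N)\,\mathcal N_d$, where $\mathcal N_d$ is an independent standard Gaussian vector in $\mathbb R^d$. The case $\tau=0$ is Gaussian mutation, and $\tau=1/\sqrt d$ gives the mutation of [1, Alg. 3]. The law of $Z$ is rotation invariant, has a bounded positive density, and has all moments finite.

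---

**Algorithm 1.** The $(\mu/\mu,\lambda)$-ES with resampling rule (2) and an arbitrary step-size rule.

Parameters: integers $1\le\mu<\lambda$, and $\tau,Y,\eta,\zeta$. Input: $x_1\ne0$.

For $n=1,2,\dots$:

1. Choose $\sigma_n>0$ using any information available so far.
2. Generate the offspring $x_n+\sigma_nZ_{n,j}$, $1\le j\le\lambda$, with fresh independent copies $Z_{n,j}$ of $Z$.
3. Evaluate each offspring $r_n$ times and average its values.
4. Let $x_{n+1}=x_n+\sigma_nW_n$ be the mean of the $\mu$ offspring with the lowest averages.

---

Let $\mathcal F_n$ be the history up to and including the choice of $\sigma_n$. The number of evaluations through iteration $n$ is $e_n=\lambda(r_1+\dots+r_n)\ge n$, and it is $\mathcal F_n$-measurable.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the parameters of the problem and the algorithm, and on auxiliary parameters fixed in a proof, but never on the current state.

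When discussing one iteration, we condition on $\mathcal F_n$, drop the index $n$, and write $x'=x_{n+1}$. We also put
$$a=\frac{x}{\|x\|},\qquad u=\frac{\sigma}{\|x\|},\qquad h=\sqrt r\,\|x\|^p,\qquad L=-\log\|x\|.$$
Three facts hold whichever offspring are selected.

- **(P1)** $\|W\|\le M:=\max_j\|Z_j\|$, and $M$ has all moments finite.
- **(P2)** With probability at least $c$, we have $\langle Z_j,a\rangle\ge1$ for all $j$. On this event, $x'$ and all the offspring have norm at least $\|x\|+\sigma$.
- **(P3)** $W$ has a density bounded by $C$, because it is one of $\binom\lambda\mu$ means that each have a bounded density. In particular, $x_n\ne0$ for all $n$ almost surely.

Let $W^0=(Z_1+\dots+Z_\mu)/\mu$. This is the law of the step under random selection.

**Lemma 1.** *For every function $\psi$ with $\mathbb E\psi(W^0)^2<\infty$,*
$$|\mathbb E\psi(W)-\mathbb E\psi(W^0)|\le C\sqrt r\,\sigma(\|x\|+\sigma)^{p-1}\big(\mathbb E\psi(W^0)^2\big)^{1/2}.$$

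**Proof:** The offspring are ranked by $v_j+\xi_j$, where the $\xi_j$ are independent standard Gaussians and $v_j=\sqrt r(\|x+\sigma Z_j\|^p-\|x\|^p)$. The mean value theorem gives
$$|v_j|\le p\sqrt r\,\sigma(\|x\|+\sigma)^{p-1}(1+M)^p.$$
Given the $Z_j$, the laws of $v+\xi$ and $\xi$ are at total variation distance at most $\|v\|$. Each subset of size $\mu$ is therefore selected with probability within $\|v\|$ of $1/\binom\lambda\mu$. Sum over the subsets and apply the Cauchy–Schwarz inequality. □

Let $V(x)=\log\max(L,1)$. This function is nonnegative and tends to infinity at the optimum.

**Lemma 2.** *There are constants $L_0\ge2$ and $c_1,C_1>0$ such that, whenever $L\ge L_0$,*
$$\mathbb EV(x')-V(x)\le D:=\min(u^2,1)\,\frac{C_1hL-c_1}{L^2}. \tag{4}$$

**Proof:** Put $X=\log\|a+uW\|$ and $\tilde X=\min(X,L/2)$, so that $V(x')\le\log(L-\tilde X)$. For $t\le1/2$ we have $\log(1-t)\le-t-\min(t^2,1)/8$. Hence
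$$V(x')-V(x)\le-\frac{\tilde X}{L}-\frac{\min(\tilde X^2,1)}{8L^2}.$$
By (P2), $\mathbb E\min(\tilde X^2,1)\ge c\min(u^2,1)$. The lemma thus follows, for $L_0$ large, once we show
$$-\mathbb E\tilde X\le C\min(u^2,1)\,(h+L^{-2}). \tag{5}$$
By (P3), there is $C_0>0$ such that $\mathbb E(\log\|y+W\|)^-\le C_0$ for all $y\in\mathbb R^d$. Take $L_0\ge2C_0$.

If $u\ge\exp(C_0)$, then $\tilde X\ge C_0-(\log\|a/u+W\|)^-$. So $\mathbb E\tilde X\ge0$ and Eq. 5 holds.

Suppose now that $u<\exp(C_0)$, and let $\psi(w)=\log\|a+uw\|$. Since $d\ge2$, the function $\log\|\cdot\|$ is subharmonic. As $W^0$ is rotation invariant, $\mathbb E\psi(W^0)\ge0$.

We next check that $\mathbb E\psi(W^0)^2\le Cu^2$. We always have $\psi(w)^+\le u\|w\|$, and $|\psi(w)|\le2u\|w\|$ when $u\|w\|\le1/2$. The event $u\|W^0\|>1/2$ has probability at most $Cu^6$. The bounded density of $W^0$ gives $\mathbb E(\psi(W^0)^-)^4\le C(1+|\log u|)^4$. By Cauchy–Schwarz, the negative part contributes at most $Cu^3(1+|\log u|)^2\le Cu^2$ on that event.

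Lemma 1 now gives $\mathbb EX\ge-Chu^2$. Finally,
$$X-\tilde X\le4(X^+)^3/L^2\le4u^3M^3/L^2.$$
Since $u$ is bounded, Eq. 5 follows. □

Let $D_n$ be the quantity in Eq. 4 at iteration $n$, with $D_n=0$ if $L_n<L_0$. We call $D_n^+$ the *gain* and $D_n^-$ the *loss* of the iteration.

**Lemma 3.** *Almost surely, if $x_n\to0$ then $\sup_N\sum_{n\le N}D_n=\infty$.*

**Proof:** Fix positive integers $n_0$ and $K$. Let $T$ be the first $n\ge n_0$ at which $L_n<L_0$ or $\sum_{k=n_0}^nD_k>K$. By Lemma 2, conditionally on $\mathcal F_{n_0}$,
$$U_n=V(x_{n\wedge T})+K-\sum_{k=n_0}^{(n\wedge T)-1}D_k,\qquad n\ge n_0,$$
is a supermartingale, and $U_n\ge V(x_{n\wedge T})\ge0$. It is therefore almost surely bounded, so $x_n\not\to0$ on $\{T=\infty\}$.

If $x_n\to0$ and the partial sums are bounded above, then $T=\infty$ for some pair $(n_0,K)$. There are countably many pairs, so this event has probability zero. □

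### 2.2 Arbitrary step-sizes, with $Yn^\zeta\sigma_n^{-\eta}$ resamplings

**Theorem 1.** *Run Alg. 1 on the function (1), with $d\ge2$, $p\ge1$ and resampling rule (2). For every step-size rule, almost surely,*
$$S\ge-\frac1\kappa\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\log\|x_n\|}{\log e_n}\ge-\frac1\kappa .$$

**Remarks:** *(i) The step-size rule may be randomized, use all past fitness values, and know both $p$ and the optimum.*

*(ii) The theorem concerns uniform rates. It does not limit the rate along a subsequence, or the rate of a separate recommendation such as an average of past parents.*

**Proof of the theorem:** Fix $s>1/\kappa$, and let $\Omega_s$ be the event that
$$\|x_n\|+\sigma_n\le e_n^{-s}\quad\text{for all large }n. \tag{6}$$

**Step 1: it suffices to show $P(\Omega_s)=0$.** Suppose the inequality in Eq. 6 fails infinitely often. By (P2) and the conditional Borel–Cantelli lemma, there are almost surely infinitely many $n$ at which $x_{n+1}$ and all the offspring have norm greater than $e_n^{-s}\ge e_{n+1}^{-s}$. Both upper limits in the theorem are then at least $-s$. Letting $s$ decrease to $1/\kappa$ along a sequence gives the result.

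From now on we work on $\Omega_s$, where $x_n\to0$.

**Step 2: the cases $\eta\ge2p$ and $\eta=0$.** If $\eta\ge2p$, then $e_n\ge r_n\ge Ye_n^{s\eta}$ for large $n$. This is impossible because $s\eta>1$.

If $\eta=0$, then $r_n\le Cn^\zeta$ and $e_n\ge cn^{\zeta+1}$. The condition $s\kappa>1$ reads $ps(\zeta+1)>\zeta/2$, so $h_nL_n\to0$. Thus $D_n\le0$ for large $n$, and Lemma 3 gives $P(\Omega_s)=0$.

Assume henceforth that $0<\eta<2p$. Put
$$\beta=2\zeta/\eta,\qquad\kappa_0=2p-2+4p/\eta .$$
Then $(1+\beta)\kappa=\kappa_0+2p\beta$ and $\kappa_0\ge\kappa$. Choose $\varepsilon>0$ small enough that
$$\theta:=s\kappa_0-1-\varepsilon>0,\qquad\gamma:=(1+\beta)(s\kappa-1)-(2\beta+1)\varepsilon>0.$$
We show that the partial sums of $D_n$ are bounded above.

**Step 3: gains are expensive.** Suppose $n$ is large and $D_n>0$. Then $h_n>c/L_n$, so $r_n=h_n^2\|x_n\|^{-2p}\ge2$. Eq. 2 then gives $\sigma_n^2\le Cn^\beta r_n^{-2/\eta}$. Therefore
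$$D_n\le Cu_n^2h_n\le Cn^\beta r_n\,h_n^{-1-4/\eta}\|x_n\|^{\kappa_0}\le Cn^\beta r_n\,L_n^{1+4/\eta}\|x_n\|^{\kappa_0}\le n^\beta r_ne_n^{-1-\theta},$$
where the last inequality uses Eq. 6.

Put $E_j=e_{2^j}$ and $G_j=2^{\beta j}E_j^{-\theta}$. Since $r_ne_n^{-1-\theta}\le\int_{e_{n-1}}^{e_n}t^{-1-\theta}dt$, there is a constant $C_2$ such that, for large $j$,
$$\sum_{2^j<n\le2^{j+1}}D_n^+\le C_2G_j. \tag{7}$$
If $\zeta=0$, the $G_j$ are summable and Lemma 3 ends the proof. If $\zeta>0$, the algorithm could raise $n^\zeta$ by spending many cheap iterations. The next steps show that those iterations lose more than they gain.

**Step 4: isolating the indices that matter.** Call $j\ge1$ *regular* if $G_j>G_{j-1}/2$. A regular index satisfies $E_j\le2^{(\beta+1)/\theta}E_{j-1}$. Summing a geometric series over each run of non-regular indices gives
$$\sum_{j\le J}G_j\le2G_0+2\sum_{j\le J,\ j\text{ regular}}G_j.$$
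Call $j$ *critical* if it is regular and
$$2^j\ge E_j^{\,1-2ps+2\varepsilon}. \tag{8}$$
If Eq. 8 fails, then $G_j\le E_j^{\beta(1-2ps+2\varepsilon)-\theta}=E_j^{-\gamma}\le2^{-\gamma j}$. Hence, uniformly in $J$,
$$\sum_{j\le J}G_j\le O(1)+2\sum_{j\le J,\ j\text{ critical}}G_j. \tag{9}$$

**Step 5: a critical index comes with a large loss.** We first bound $L_n$. By (P3),
$$P(\|x_{n+1}\|\le\sigma_n/n\mid\mathcal F_n)\le Cn^{-d},$$
which is summable. Eq. 2 gives $\sigma_n\ge(Y/e_n)^{1/\eta}$. So almost surely $L_n\le C\log e_n$ for large $n$.

Let $j$ be large and critical, and write $N=2^j$ and $E=E_j$. At most $N/4$ indices $n\le N$ have $r_n>4E/N$. So at least $N/4$ indices in $(N/2,N]$ have $r_n\le4E/N$. Consider one of them.

Regularity gives $cE\le e_n\le E$. By Eqs. 6 and 8,
$$h_nL_n\le C(E/N)^{1/2}E^{-ps}\log E\le CE^{-\varepsilon}\log E,$$
which tends to $0$. Thus $D_n^-\ge c\min(u_n^2,1)/\log^2E$. Moreover, by Eqs. 6 and 2,
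$$\min(u_n,1)\ge\frac{\sigma_n}{\|x_n\|+\sigma_n}\ge c\,\sigma_nE^s,\qquad\sigma_n^2\ge cN^\beta(N/E)^{2/\eta}.$$
The total loss $H_j=\sum_{N/2<n\le N}D_n^-$ therefore satisfies
$$H_j\ge cN^{1+\beta}(N/E)^{2/\eta}E^{2s}/\log^2E.$$
Using $\kappa_0+2=2p(1+2/\eta)$ and then Eq. 8, we obtain
$$\frac{H_j}{G_j}\ge c\,\big(NE^{2ps-1}\big)^{1+2/\eta}\,\frac{E^{-\varepsilon}}{\log^2E}\ge c\,\frac{E^{\varepsilon}}{\log^2E}.$$
So $H_j\ge2C_2G_j$ for all large critical $j$.

**Step 6: conclusion.** For $2^J<N\le2^{J+1}$, Eqs. 7 and 9 give
$$\sum_{n\le N}D_n\le O(1)+\sum_{j\le J,\ j\text{ critical}}(2C_2G_j-H_j)\le O(1),$$
where the bounds may be random but do not depend on $N$. By Lemma 3, $P(\Omega_s)=0$. □

## 3 Matching construction: one step-size rule for all $p$, $\eta$ and $\zeta$

A random walk with steps of size $\sigma$ leaves a ball of radius $A\sigma$ in about $A^2$ iterations. Alg. 2 halves the step-size when the parent stays in such a ball for much longer than that.

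---

**Algorithm 2.** A step-size rule for Alg. 1. It uses only the displacements of the parent.

Input: $\sigma_1>0$. Set $\sigma\leftarrow\sigma_1$ and $A\leftarrow1$.

For blocks $i=1,2,\dots$:

1. Let $x^\circ$ be the current parent.
2. Perform $iA^2$ iterations of Alg. 1 with step-size $\sigma$.
3. Call the block *confined* if every parent it produced is within distance $A\sigma$ of $x^\circ$.
4. If it is confined, set $\sigma\leftarrow\sigma/2$ and $A\leftarrow1$. Otherwise set $A\leftarrow2A$.

---

Section 3.1 gives the estimates we need, and Section 3.2 computes the slope.

### 3.1 Preliminary: attraction and exit times

Put $\rho_n=\max(\sigma_n,r_n^{-1/(2p)})$. Under Alg. 2 this sequence is nonincreasing. We first show that selection dominates at distances much larger than $\rho_n$.

**Lemma 4.** *For each $q\ge1$ there is $K_q\ge1$ such that $\mathbb E\|x'\|^q\le\|x\|^q$ whenever $\|x\|\ge K_q\rho$.*

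**Proof:** For every $q\ge1$ and $w\in\mathbb R^d$,
$$\big|\,\|a+w\|^q-1-q\langle a,w\rangle\big|\le C(\|w\|^2+\|w\|^{q+2}). \tag{10}$$
This is Taylor's formula when $\|w\|\le1/2$, and is immediate otherwise. We claim that, for $u$ small enough,
$$\mathbb E\langle W,a\rangle\le-c\min(1,b),\qquad b:=hu. \tag{11}$$

The offspring are ranked by $bg_j+\xi_j$, where $g_j=(\|a+uZ_j\|^p-1)/u$. By Eq. 10, $g_1=p\langle Z_1,a\rangle+\omega$ with $\mathbb E\omega^2\le Cu^2$.

Let $Q$ be the $\mu$-th smallest of the values $bg_j+\xi_j$ with $j\ge2$. Let $\varphi(t)=P(bt+\xi_1<Q)$. This function is nonincreasing, is $b$-Lipschitz, and takes values in $[0,1]$. Given $Z_1$, the first offspring is selected with probability $\varphi(g_1)$. By exchangeability and $\mathbb EZ_1=0$,
$$\mathbb E\langle W,a\rangle=\frac{\lambda}{\mu p}\Big(\operatorname{Cov}(\varphi(g_1),g_1)-\operatorname{Cov}(\varphi(g_1),\omega)\Big).$$
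The standard deviation of $\varphi(g_1)$ is at most $C\min(1,b)$. So the second covariance is at most $Cu\min(1,b)$ in absolute value.

For small $u$, each of the events $g_1<-1$, $g_1>1$ and $|g_1|\le1/2$ has probability at least $c$. With $g'$ an independent copy of $g_1$,
$$\operatorname{Cov}(\varphi(g_1),g_1)=\tfrac12\mathbb E\big[(\varphi(g_1)-\varphi(g'))(g_1-g')\big]\le-c\,(\varphi(-1)-\varphi(1))=-c\,P(|\xi_1-Q|<b).$$
With probability at least $c$, all $j\ge2$ satisfy $|g_j|\le1/2$ and $|\xi_j|\le1$. In that case $|Q|\le1+b/2$, so $(Q-b,Q+b)\cap[-2,2]$ has length at least $\min(1,b)$. As $\xi_1$ is independent of $Q$, we get $P(|\xi_1-Q|<b)\ge c\min(1,b)$. This proves Eq. 11.

Eqs. 10 and 11 give
$$\frac{\mathbb E\|x'\|^q}{\|x\|^q}\le1+u^2\big(C-c\min(1/u,h)\big).$$
If $\|x\|\ge K\rho$ with $K\ge1$, then $1/u\ge K$ and $h\ge K^p\ge K$. It suffices to take $K$ large. □

**Lemma 5.** *Under Alg. 2, let $T$ be a stopping time, and let $t\in\mathbb N$ and $B>0$ be $\mathcal F_T$-measurable. For each $q\ge1$, on $\{T<\infty\}$,*
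$$P\Big(\max_{0\le m\le t}\|x_{T+m}\|\ge B\ \Big|\ \mathcal F_T\Big)\le\frac{\|x_T\|^q+Ct\rho_T^q}{B^q},$$
*where $C$ may depend on $q$.*

**Proof:** We have $\mathbb E[\|x_{n+1}\|^q\mid\mathcal F_n]\le\|x_n\|^q+C\rho_n^q$. This follows from Lemma 4 if $\|x_n\|\ge K_q\rho_n$, and from (P1) otherwise. Stop when the norm first reaches $B$, use $\rho_n\le\rho_T$, and apply Markov's inequality. □

In the next lemma, and below, the parents of a block include its initial point $x^\circ$ and its final point.

**Lemma 6.** *Fix $c_2>0$. At the start of block $i$, choose a set $\Gamma$ and a 1-Lipschitz function $\chi$ with $|\chi|\le2A\sigma$ on $\Gamma$. Suppose that, at every iteration of the block with $x_n\in\Gamma$,*
$$\mathbb E[\chi(x_{n+1})^2\mid\mathcal F_n]\ge\chi(x_n)^2+c_2\sigma^2.$$
*Then the conditional probability that all parents of the block lie in $\Gamma$ is at most $C\exp(-ci)$.*

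**Proof:** Consider $t=lA^2$ consecutive iterations of the block, starting in $\Gamma$ and stopped at the first exit from $\Gamma$. Let $t'\le t$ be the number of iterations performed. At the stopping point, $|\chi|\le2A\sigma+\sigma\max M_n$, where the maximum is over the $t$ iterations. Also $\mathbb E\max M_n^2\le(t\,\mathbb EM^4)^{1/2}$. Optional stopping gives
$$c_2\,t\,P(\text{no exit})\le c_2\,\mathbb Et'\le8A^2+C\sqrt t.$$
For a large enough constant integer $l$, the probability of no exit is at most $1/2$. The block contains $\lfloor i/l\rfloor$ successive such stretches. □

### 3.2 The slope of Algorithm 2

**Theorem 2.** *Run Alg. 1 on the function (1), with $d\ge2$, $p\ge1$ and resampling rule (2), and choose the step-sizes by Alg. 2. For every $x_1\ne0$ and $\sigma_1>0$, almost surely $S=-1/\kappa$.*

**Remarks:** *(i) No constant has to be large. In particular, the adaptive rule gives log-log convergence for every $Y>0$ and every $\eta>0$.*

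*(ii) The algorithm is comparison-based and translation invariant, and its step-size rule does not involve $p$, $d$, $Y$, $\eta$ or $\zeta$.*

**Proof of the theorem:** By Theorem 1, we only need $S\le-1/\kappa$.

Let $n_i$ be the first iteration of block $i$, and let $A_i$ be its value of $A$. Each block is at most 8 times as long as the previous one, so
$$iA_i^2\le8n_i. \tag{12}$$
In particular, $r_n\le Cr_{n_i}$ throughout block $i$. *Stage* $k$ consists of the blocks with step-size $\sigma^{(k)}=2^{1-k}\sigma_1$.

**Step 1: every stage ends.** Suppose a stage starts with block $i$. If it does not end earlier, its block with $A=2^j$ finishes within $2(i+j)4^j$ iterations of the start. If that block is not confined, one of its parents has norm above $2^{j-1}\sigma$. By Lemma 5 with $q=4$, this has conditional probability $O(j4^{-j})$, which tends to $0$.

**Step 2: what a confined block certifies.** Write $\rho=\rho_{n_i}$ and $A=A_i$. We show that there is a constant $\delta\in(0,1]$ such that, almost surely, every confined block with $i$ large satisfies both:

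- **(a)** one of its parents has norm less than $K_1\rho$;
- **(b)** $A\sigma\ge\delta\rho$.

For (a), apply Lemma 6 with
$$\Gamma=\{x:\|x-x^\circ\|\le A\sigma,\ \|x\|\ge K_1\rho\},\qquad\chi(x)=\|x^\circ\|+A\sigma-\|x\|.$$
On $\Gamma$ we have $0\le\chi\le2A\sigma$. The increment of $\chi$ has nonnegative mean by Lemma 4, and second moment at least $c\sigma^2$ by (P2). So the hypothesis of Lemma 6 holds. The probability that block $i$ is confined and violates (a) is at most $C\exp(-ci)$.

A confined block that satisfies (a) but not (b) has
$$A\sigma<\delta\rho\qquad\text{and}\qquad\|x^\circ\|\le(K_1+1)\rho .$$
Both conditions are known at the start of the block, so we may condition on them. They imply $\rho>\sigma$, and hence $r_{n_i}=\rho^{-2p}$.

Take $\Gamma=\{x:\|x-x^\circ\|\le A\sigma\}$ and $\chi(x)=\|x-x^\circ\|$. On $\Gamma$ we have $\|x\|+\sigma\le(K_1+3)\rho$. Lemma 1, applied to linear functions, gives $\|\mathbb EW\|\le C\sigma/\rho$. By (P2), the mean increment of $\chi^2$ is
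$$2\sigma\langle x-x^\circ,\mathbb EW\rangle+\sigma^2\,\mathbb E\|W\|^2\ge(c-C\delta)\sigma^2,$$
with $c$ and $C$ independent of $\delta$. For small $\delta$, Lemma 6 again bounds the probability of confinement by $C\exp(-ci)$. The Borel–Cantelli lemma proves (a) and (b).

**Step 3: the parent then stays close for a long time.** Fix $\varepsilon\in(0,1/10)$. If block $i$ belongs to stage $k$, put $\Lambda_i=2^kn_i\ge i$. Let $T_i$ be the first $n\in[n_i,n_{i+1}]$ with $\|x_n\|<K_1\rho_{n_i}$, and let $T_i=\infty$ if there is none.

Apply Lemma 5 with $t=\Lambda_i^2$, $B=\Lambda_i^\varepsilon\rho_{n_i}$ and $q=4/\varepsilon$. The resulting bound is $C\Lambda_i^{-2}\le Ci^{-2}$. Hence, almost surely, for all large $i$ with $T_i<\infty$,
$$\|x_n\|<\Lambda_i^\varepsilon\rho_{n_i}\qquad\text{for }T_i\le n\le T_i+\Lambda_i^2. \tag{13}$$

**Step 4: the ratio $\rho/\sigma$ at the end of a stage.** Let $k$ be large and let $i$ be the last block of stage $k$. Put
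$$R_k=\frac{\rho_{n_i}}{\sigma^{(k)}}\ge1,\qquad\nu=\frac{(2p-\eta)^+}{p+\zeta}\in[0,2).$$
By (b) and Eq. 12, $R_k^2\le Cn_i$. If $R_k>1$, then
$$R_k^{2p}=r_{n_i}^{-1}(\sigma^{(k)})^{-2p}\le Cn_i^{-\zeta}2^{(2p-\eta)k}\le CR_k^{-2\zeta}2^{(2p-\eta)k}.$$
Whether $R_k>1$ or $R_k=1$, we conclude that
$$R_k^2\le C2^{\nu k}. \tag{14}$$

**Step 5: the next stage is short and stays close to the optimum.** Keep $k$ and $i$ as in Step 4, and write $\Lambda=\Lambda_i$. Let $N_k$ be the number of iterations in the first $k$ stages, so that $n_i\le N_k\le9n_i$. Each of these stages has at most $1+\log_2N_k$ blocks. Hence $i\le C\log^2\Lambda$.

Let $A^*$ be the smallest power of two that is at least $4\Lambda^\varepsilon R_k$. For large $k$, the blocks of stage $k+1$ with $A\le A^*$ have total length at most
$$2(i+1+\log_2A^*)(A^*)^2\le\Lambda^{3\varepsilon}R_k^2\le C\Lambda^{1+3\varepsilon}.$$
Even after adding the length of block $i$, this is less than $\Lambda^2$. By (a), $T_i$ is finite, so Eq. 13 covers all these blocks.

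Any two of their parents are thus within distance $2\Lambda^\varepsilon\rho_{n_i}\le A^*\sigma^{(k+1)}$. The block with $A=A^*$, if it is reached, is therefore confined and ends the stage. With Eq. 14, we get
$$N_{k+1}-N_k\le C(2^kN_k)^{3\varepsilon}2^{\nu k}, \tag{15}$$
$$\|x_n\|\le C(2^kN_k)^{\varepsilon}2^{-(1-\nu/2)k}\quad\text{throughout stage }k+1. \tag{16}$$

**Step 6: counting evaluations.** Summing Eq. 15 gives $N_k\le O(1)+Ck(2^kN_k)^{3\varepsilon}2^{\nu k}$. Hence
$$\limsup_{k\to\infty}\frac{\log_2N_k}{k}\le\frac{\nu+3\varepsilon}{1-3\varepsilon}.$$
Letting $\varepsilon\to0$ along a sequence shows that $N_k\le2^{(\nu+o(1))k}$ almost surely.

By (P1) and the Borel–Cantelli lemma, $M_n\le n^{o(1)}$ almost surely. Together with Eq. 16, this shows that every point evaluated in stage $k$ has norm at most $2^{-(1-\nu/2-o(1))k}$. The number of evaluations through stage $k$ is at most
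$$\lambda N_k\big\lceil YN_k^\zeta(\sigma^{(k)})^{-\eta}\big\rceil\le2^{(\nu+\nu\zeta+\eta+o(1))k}.$$
Consequently,
$$S\le-\frac{1-\nu/2}{\nu+\nu\zeta+\eta}.$$
If $\eta\ge2p$, then $\nu=0$ and the right side is $-1/\eta$. Otherwise $\nu\zeta+\eta=2p(1-\nu/2)$, so
$$\frac{\nu+\nu\zeta+\eta}{1-\nu/2}=2p+\frac{2\nu}{2-\nu}=2p+\frac{2(2p-\eta)}{\eta+2\zeta}=\kappa.\qquad\square$$

The two theorems identify $-1/\kappa$ as the best uniform slope of Alg. 1 over all step-size rules. The following corollaries are read off from Eq. 3, under the same assumptions.

**Corollary 1: adaptive and polynomial rules.** *The best uniform slope is*
$$-\frac{1}{\max(\eta,\ 2p-2+4p/\eta)}\ \text{ for }r_n=\lceil Y\sigma_n^{-\eta}\rceil,\qquad-\frac{1}{2p}\cdot\frac{\zeta}{\zeta+1}\ \text{ for }r_n=\lceil Yn^\zeta\rceil.$$
*In the whole family (2), it equals $-1/(2p)$ if $\eta=2p$ and is strictly worse otherwise.*

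Thus the slope conjectured in [1] for polynomial rules is not the uniform slope of any instance of Alg. 1 with such a rule. It is the limit of the best slopes as $\zeta\to\infty$.

In practice $p$ is unknown. The ratio $\kappa/(2p)$ measures how much of the slope a fixed rule gives up.

**Corollary 2: the cost of not knowing $p$.** *We have*
$$\sup_{p\ge1}\frac{\kappa(p,\eta,\zeta)}{2p}=\max\Big(\frac\eta2,\ 1+\frac{2}{\eta+2\zeta}\Big).$$
*Among purely adaptive rules ($\zeta=0$), the minimum is $(1+\sqrt5)/2\approx1.618$, attained at $\eta=1+\sqrt5$. The rule $n^2$ gives $3/2$, and the combined rule $n^2\sigma_n^{-2}$ gives $4/3$.*

By this criterion, the quadratic rule preferred in [1] on empirical grounds beats every power of the step-size, and the combined rule beats both.

## 4 Comparison with published experiments

We ran no new experiments. Table 1 puts our formula beside the slopes that [1] estimated for the adaptive rule with $\eta=2$, where $\kappa=4p-2$.

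**Table 1.** Slopes for $r_n=\lceil Y\sigma_n^{-2}\rceil$. The last three columns are from [1, Table 1].

| $p$ | $-1/\kappa$ | $d=10$, $Y=20$ | $d=10$, $Y=1$ | $d=100$, $Y=1$ |
|---|---|---|---|---|
| 1 | $-0.500$ | $-0.50$ | $-0.51$ | $-0.52$ |
| 2 | $-0.167$ | $-0.17$ | $-0.18$ | $-0.51$ |
| 4 | $-0.071$ | $-0.08$ | $>0$ | $-0.45$ |

For $d=10$ and $Y=20$, all three estimates are within $0.01$ of $-1/\kappa$. The value $-1/(2p)$ would instead give $-0.25$ for $p=2$ and $-0.125$ for $p=4$. This agreement is only an observation, since the experiments use a different step-size rule from Alg. 2.

The estimates for $d=100$ with $p=2$ and $p=4$ are steeper than Theorem 1 allows, and [1] already regards them as non-asymptotic. The polynomial-rule estimates in [1, Fig. 1] are also steeper than our limits. They are $-0.21$ and $-0.14$ against $-1/8$ for $\zeta=1$, and $-0.33$ and $-0.28$ against $-1/6$ for $\zeta=2$. None of these values can be the asymptotic uniform slope of an algorithm of the form of Alg. 1.

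## 5 Conclusion

For the $(\mu/\mu,\lambda)$-ES of Alg. 1 on $\|x\|^p+\mathcal N$, with $d\ge2$ and $p\ge1$, we have determined the best uniform slope permitted by each rule $\lceil Yn^\zeta\sigma_n^{-\eta}\rceil$.

**Log-log convergence.** Every rule with $\eta+\zeta>0$ allows almost sure log-log convergence. A single comparison-based step-size rule achieves the best slope for all of them.

**Slope in log-log convergence.** The best slope is $-1/\kappa$ and does not depend on $Y$, $d$, $\mu$ or $\lambda$. When $\eta>2p$, the rule spends more evaluations than the noise requires. When $\eta<2p$, sufficient accuracy comes only with steps much smaller than the distance to the optimum, and the parent then moves slowly. No step-size rule avoids either cost.

**Further work.** We have not determined whether classical self-adaptation attains $-1/\kappa$. Our lower bound also relies on isotropic mutations, a fixed population and $d\ge2$. Covariance adaptation, population sizes tied to the step-size, and dimension one would each need a separate analysis.
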